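\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,array,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{Sparse Incoherent Tight Frames with Exponentially More Orthonormal Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unions of sparse orthonormal bases with low coherence are cheap to apply and allow exact sparse recovery. Sasmal, Jampana and Sastry constructed $m^r$ such bases in dimension $mk$, with coherence at most $r/k$ and density $1/m$, provided that every prime power factor of $m$ is at least $k$. We obtain exponentially more bases with the same dimension, coherence and density. For suitable prime power sizes we give explicit unions of $(2m)^r/k$ real bases and of $(3m)^r/k$ complex bases. With no arithmetic condition, for $k^2\le m\le k^{O(1)}$ and $\log k\ll r\ll k/\log k$, we prove that the largest possible number of real bases is $((2+o(1))m)^r$, and we construct $((3-o(1))m)^r$ complex bases. For $\log k\le r<k$ and every sufficiently large $m$, we prove that the largest possible number of complex bases is $(\Theta(\sqrt r)\,m)^r$.
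\end{abstract}

\section{Introduction}
Let $\K$ be $\R$ or $\C$. A finite frame for $\K^d$ is a spanning family of vectors, which we write as the columns of a matrix $\Phi$. It is a unit norm tight frame if the columns have length one and $\Phi\Phi^*$ is a multiple of the identity. Every union of orthonormal bases is of this kind. Two parameters of such a frame matter in compressed sensing.
\begin{itemize}
\item The \emph{coherence} is the largest modulus of an inner product of two different columns. It controls which sparse signals are guaranteed to be recovered \cite{tropp,grib}.
\item The \emph{density} is the proportion of nonzero entries. It controls the cost of storing and applying $\Phi$.
\end{itemize}
When these parameters and the dimension are prescribed, one wants as many bases as possible.

Sasmal, Jampana and Sastry \cite{sjs} (see also \cite{sjs2}) proved the following. If $m$ is a product of prime powers, each at least $k$, and $r<k$, then $\C^{mk}$ contains $m^r$ orthonormal bases whose union has coherence at most $r/k$ and density $1/m$. Over $\R$ their coherence is $r/k$ if a Hadamard matrix of order $k$ exists, and at most $2r/k$ in general. The supports of their vectors are graphs of polynomials, as in the binary matrices of DeVore \cite{devore}, and a unitary matrix is placed on each support.

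Related constructions do not increase this count. The approximately unbiased bases obtained from character sums in \cite{krsw,sw} are dense. The sparse bases obtained from orthogonal designs in \cite{ks}, and from resolvable designs in \cite{kmr,km}, number about $\sqrt d$. Liu and Shangguan \cite{ls} used hypergraph matchings to obtain near-optimal nonbinary codes of constant weight, but these are codes for the Hamming distance and are not divided into orthonormal bases. In the opposite direction, the sparsity bound of Nelson and Nguyen \cite{nn} shows that there are at most $d^{O(r)}$ unit vectors with $k$ nonzero entries and coherence $r/k$.

In this paper we improve the theorem of \cite{sjs} and determine how far it can be improved. In \cite{sjs}, the coherence is controlled by the supports alone. We use the signs or phases of the entries as well, and obtain the following, always with coherence at most $r/k$ and density at most $1/m$.
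\begin{enumerate}
\item For suitable prime power sizes, the count $m^r$ is multiplied by $2^r/k$ over $\R$ and by $3^r/k$ over $\C$ (Theorem~\ref{thm:affine}).
\item Up to a loss of lower order, the same gain is available in every dimension between $k^3$ and $k^{O(1)}$ when $\log k\ll r\ll k/\log k$. Over $\R$ the constant $2$ is optimal (Theorem~\ref{thm:main}(a)).
\item For every large $m$ and $r\ge\log k$, the best possible gain over $\C$ is $\Theta(r)^{r/2}$ (Theorem~\ref{thm:main}(b)).
\end{enumerate}
The upper bounds make no assumption on the values of the entries.

Section~\ref{sec:basic} fixes notation and recalls two tools. Section~\ref{sec:prime} treats prime power sizes, and Section~\ref{sec:general} treats arbitrary sizes. Section~\ref{sec:large} gives the complex construction for large $m$. Section~\ref{sec:upper} proves the upper bounds and collects the results in the main theorem. Section~\ref{sec:num} lists some numerical values.

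\section{Basics of Sparse Incoherent Frames}
\label{sec:basic}
Let $1\le r<k\le d$ be integers and put $m=d/k$, which need not be an integer. We denote by
\[
N_\K(d,k,r)
\]
the largest number of orthonormal bases of $\K^d$ whose concatenation has coherence at most $r/k$ and density at most $1/m$. The density condition says that a column has at most $k$ nonzero entries on average. For any such frame, Basis Pursuit and Orthogonal Matching Pursuit recover all signals with fewer than $\frac12(1+k/r)$ nonzero entries \cite{tropp}. More bases therefore mean longer signals with the same number of measurements and the same guarantee.

Throughout,
\[
s=2\ \text{ if }\K=\R,\qquad s=3\ \text{ if }\K=\C,\qquad \omega=e^{2\pi i/s}\in\K .
\]
Logarithms are natural, $a\ll b$ means $a=o(b)$, and inner products are linear in the first argument.

Our upper bounds use the following form of the classical arguments of Rankin \cite{rankin} and of Elias and Bassalygo.

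\begin{lemma}\label{lem:cap}
Let $V$ be a finite family of unit vectors with coherence at most $\mu$, and let $z$ be a random unit vector. Suppose that $\gamma,p>0$ and that each $v\in V$ satisfies $|\langle v,z\rangle|^2\ge\mu+\gamma$ with probability at least $p$. Then $|V|\le 1/(\gamma p)$.
\end{lemma}
\begin{proof}
Suppose that $v_1,\dots,v_n$ satisfy the inequality for one value of $z$. Multiply them by unimodular scalars so that each $\langle v_i,z\rangle$ is positive. Then
\[
n^2(\mu+\gamma)\le\|v_1+\dots+v_n\|^2\le n+n^2\mu ,
\]
so $n\le1/\gamma$. Taking the expectation over $z$ gives $p|V|\le1/\gamma$.
\end{proof}

In Section~\ref{sec:large} we need the theorem of Pippenger and Spencer \cite{ps}, in the following form, which is a special case of Kahn's theorem \cite{kahn}. For $K=1$ it is trivial, even with repeated edges.

\begin{theorem}[\cite{ps,kahn}]\label{thm:ps}
Fix $K$. Suppose that a $K$-uniform hypergraph has all degrees at most $\Delta$ and that any two edges share at most one vertex. Then its edges can be partitioned into at most $(1+o(1))\Delta$ matchings, as $\Delta\to\infty$.
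\end{theorem}

\section{Construction for Prime Power Sizes}
\label{sec:prime}
We treat a coordinate together with a phase as a single point. Let $\Omega$ be a set of $sd$ points, and let $\tau$ be a permutation of $\Omega$ with $d$ cycles of length $s$. Choose one point in each cycle and assign the standard basis vectors of $\K^d$ to the chosen points. Extend this assignment $p\mapsto\mathbf e_p$ to $\Omega$ by the rule $\mathbf e_{\tau p}=\omega\,\mathbf e_p$. If $A\subset\Omega$ has $k$ points, no two in the same cycle, then
\[
v_A=\frac1{\sqrt k}\sum_{p\in A}\mathbf e_p
\]
is a unit vector with exactly $k$ nonzero entries.

\begin{lemma}\label{lem:phase}
For two such sets $A,A'$, put $n_j=|A\cap\tau^jA'|$ for $0\le j<s$. Then
\[
|\langle v_A,v_{A'}\rangle|\le\frac{\max_j n_j-\min_j n_j}{k}.
\]
\end{lemma}
\begin{proof}
We have $k\langle v_A,v_{A'}\rangle=\sum_jn_j\omega^j$. Since $\sum_j\omega^j=0$, we may subtract $\min_jn_j$ from every coefficient. For $s=2$ at most one term remains. For $s=3$ at most two terms remain, with coefficients $a,b\ge0$, and their sum has squared modulus $a^2-ab+b^2\le\max(a,b)^2$.
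\end{proof}

Thus two supports may share as many as $sr$ coordinates while the inner product stays at most $r/k$. This is the source of the gain.

We also use a product of fields, which plays the part of the composition rule in \cite{sjs}. Let $X$ be a set with more than $r$ elements, and let $n=p_1\cdots p_l$, where each $p_i\ge|X|$ is a prime power. The empty product $n=1$ is allowed. Put $Z=\F_{p_1}\times\dots\times\F_{p_l}$ and embed $X$ in each of these fields. Let $\mathcal Q$ be the set of maps $X\to Z$ whose components are polynomials of degree at most $r$ with zero constant term. Then $|\mathcal Q|=n^r$, and
\begin{equation}\label{eq:Q}
|\{x\in X:Q(x)+c=Q'(x)+c'\}|\le r\qquad(Q\ne Q'\text{ in }\mathcal Q,\ \ c,c'\in Z),
\end{equation}
as one sees from a component in which $Q$ and $Q'$ differ.

Now let $k$ be a power of $s$. Take $X=\F_k$, $\Omega=X\times\F_k\times Z$ and $\tau(x,y,z)=(x,y+1,z)$, so that $d=k^2n/s$. Let $\mathcal P$ be the set of the $k^{r-1}$ polynomials over $\F_k$ of degree at most $r$ with no constant or linear term. For $P\in\mathcal P$ and $Q\in\mathcal Q$, let $\Phi^{P,Q}$ have the columns $v_A$, where
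\[
A=\{(x,\ P(x)+ax+b,\ Q(x)+c):x\in X\}.
\]
Here $a\in\F_k$, $c\in Z$, and $b$ runs over representatives of $\F_k/\F_s$. This gives $d$ columns.

\begin{theorem}\label{thm:affine}
Let $k$ be a power of $s$ and $1\le r<k$. Let $m=kn/s$, where $n$ is a product of prime powers, each at least $k$. Then there is an explicit union of $(sm)^r/k$ orthonormal bases of $\K^{mk}$ with coherence at most $r/k$ and exactly $k$ nonzero entries in each column.
\end{theorem}
\begin{proof}
Take two columns, with parameters $(P,Q,a,b,c)$ and $(P',Q',a',b',c')$. The number $n_j$ counts the $x\in X$ for which
\[
P(x)+ax+b=P'(x)+a'x+b'+j,\qquad Q(x)+c=Q'(x)+c'.
\]
Suppose first that $(P,Q)=(P',Q')$. If $c\neq c'$, or if $a=a'$ and $b\ne b'$, then every $n_j$ is $0$. If $c=c'$ and $a\ne a'$, then every $n_j$ is $1$. By Lemma~\ref{lem:phase}, $\Phi^{P,Q}$ is unitary.

If $Q\ne Q'$, then $n_j\le r$ by \eqref{eq:Q}. If $P\ne P'$, the first equation has degree between $2$ and $r$, and again $n_j\le r$. Lemma~\ref{lem:phase} now bounds the coherence. The number of bases is $k^{r-1}n^r=(sm)^r/k$.
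\end{proof}

\begin{remark}
Both this theorem and that of \cite{sjs} apply whenever $k$ and $m\ge k^2/s$ are powers of $s$. The count here is $s^r/k$ times the count there, so it is larger as soon as $r>\log_sk$.
\end{remark}

\subsection{A projective variant}
The powers of $s$ are too far apart to approximate a general $k$, so we need a second family. Let $k\equiv1\pmod s$ be a prime power, let $\zeta\in\F_k^*$ have order $s$, and let $3\le r<k$. Let $X\subset\F_k^2$ contain one representative of each of the $k+1$ points of the projective line. Take $\Omega=X\times\F_k^*\times Z$ and $\tau(x,y,z)=(x,\zeta y,z)$, so that $d=(k^2-1)n/s$.

Let $\mathcal P$ be the set of binary forms obtained by homogenizing the monic polynomials of degree $r-1$ that have no root in $\F_k$. These forms vanish nowhere on $X$. For $P\in\mathcal P$ and $Q\in\mathcal Q$, let $\Phi^{P,Q}$ have the columns $v_A$, where
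\[
A=\{(x,\ P(x)\lambda(x),\ Q(x)+c):x\in X,\ \lambda(x)\ne0\}.
\]
Here $c\in Z$, and $\lambda$ runs over representatives of the nonzero linear forms modulo multiplication by powers of $\zeta$. Each set $A$ has $k$ points, and there are $d$ columns. For $n=1$, a single matrix $\sqrt k\,\Phi^{P,Q}$ of either construction is a classical generalized weighing matrix arising from a finite plane; compare \cite{berman}.

\begin{theorem}\label{thm:proj}
Let $k\equiv1\pmod s$ be a prime power and $3\le r<k$. Let $n$ be a product of prime powers, each greater than $k$. Then $\K^{(k^2-1)n/s}$ contains an explicit union of at least $(kn)^r/(4k)$ orthonormal bases with coherence at most $r/k$ and exactly $k$ nonzero entries in each column.
\end{theorem}
\begin{proof}
Now $n_j$ counts the $x\in X$ for which
\[
P(x)\lambda(x)=\zeta^jP'(x)\lambda'(x)\ne0,\qquad Q(x)+c=Q'(x)+c'.
\]
Suppose that $(P,Q)=(P',Q')$. If $c\ne c'$, or if $\lambda$ and $\lambda'$ are distinct but proportional, then every $n_j$ is $0$. In the remaining case $c=c'$ and $\lambda,\lambda'$ are independent. Then $\lambda-\zeta^j\lambda'$ has exactly one zero in $X$, and $\lambda$ does not vanish there, so every $n_j$ is $1$. Hence $\Phi^{P,Q}$ is unitary.

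If $Q\ne Q'$, then $n_j\le r$ by \eqref{eq:Q}. If $P\ne P'$, then $P\lambda\ne\zeta^jP'\lambda'$ by unique factorization, because $P$ and $P'$ are monic and have no linear factor. A nonzero form of degree $r$ has at most $r$ zeros in $X$, so again $n_j\le r$.

Finally, by the Bonferroni inequality, the proportion of monic polynomials of degree $r-1\ge2$ with no root is at least
\[
1-1+\binom k2k^{-2}-\binom k3k^{-3}=\frac{k^2-1}{3k^2}\ge\frac14 .
\]
Hence $|\mathcal P||\mathcal Q|\ge k^{r-1}n^r/4$.
\end{proof}

\section{Construction for Arbitrary Sizes}
\label{sec:general}
For general $d$ and $k$ we apply Theorem~\ref{thm:proj} on most of the coordinates, with slightly fewer than $k$ nonzero entries per column. The saving in density pays for denser columns on the remaining coordinates. There it suffices to use the construction of \cite{sjs} with blocks of unequal sizes, a device also used in \cite{km}.

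\begin{lemma}\label{lem:trunc}
Let $p$ be a prime with $p\le d'\le p^2$, let $\kappa=\lfloor d'/p\rfloor$, and let $1\le\rho<\kappa$. Then $\R^{d'}$ contains a union of $p^\rho$ orthonormal bases with coherence at most $2\rho/\kappa$ and at most $\lceil d'/p\rceil$ nonzero entries in each column.
\end{lemma}
\begin{proof}
Index the coordinates by $\kappa$ vertical lines of $\F_p^2$ and, if necessary, part of one more. Let $P$ be a polynomial of degree at most $\rho$ with zero constant term. The graphs of $P+c$, for $c\in\F_p$, partition the coordinates into blocks of size $\kappa$ or $\lceil d'/p\rceil$. On each block place the orthogonal discrete cosine transform matrix, whose entries have modulus at most $\sqrt{2/\kappa}$. This gives one orthonormal basis for each $P$. Blocks belonging to different polynomials $P$ share at most $\rho$ coordinates.
\end{proof}

\begin{theorem}\label{thm:general}
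There is an absolute constant $k_0$ such that, for all $k\ge k_0$, $4\le r<k$ and $d\ge k^3$,
\[
N_\K(d,k,r)\ \ge\ \frac1{4k}\,(sm)^{\,r-1-17r/\log^2k}.
\]
\end{theorem}
\begin{proof}
Put $\epsilon=1/\log^2k$. For large $k$ and all $x\ge k$, every subinterval of $[x/2,x]$ of length $\epsilon x$ contains a prime congruent to $1$ modulo $6$. This follows from the prime number theorem for that progression, whose error term is $O(x/\log^4x)$. Choose primes $q\equiv1\pmod 6$ and $p$ with
\[
(1-17\epsilon)k\le q\le(1-16\epsilon)k,\qquad (1-2\epsilon)d\le\frac{q^2-1}{s}\,p\le(1-\epsilon)d .
\]
Since $sd/(q^2-1)\ge2k$, the prime $p$ exists and exceeds $q$. Also $pq\ge(1-2\epsilon)sd/q\ge sm$.

Put $r'=\lfloor rq/k\rfloor$, so that $3\le r'<q$ and $r'\ge r-1-17\epsilon r$. Apply Theorem~\ref{thm:proj} with $(q,r',p)$ in place of $(k,r,n)$. On $(q^2-1)p/s$ of the coordinates we obtain at least $(sm)^{r'}/(4k)$ bases. Their coherence is at most $r'/q\le r/k$, and each column has $q$ nonzero entries.

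The number $d'$ of remaining coordinates lies between $\epsilon d$ and $2\epsilon d$. Choose a prime $p'$ between $d'/(8k)$ and $d'/(4k)$. Since $d'\ge\epsilon k^3\ge64k^2$, we have $d'\le p'^2$. Lemma~\ref{lem:trunc} with $\rho=2r$ gives bases on these coordinates with coherence at most $4r/(4k)=r/k$ and at most $8k$ nonzero entries per column. Their number is at least $(\epsilon m/8)^{2r}$, which exceeds $(3m)^r$ because $m\ge k^2$.

Take the direct sum of the $i$-th basis of the first family and the $i$-th basis of the second, for as long as both families last. These direct sums are orthonormal bases of $\K^d$, and their union has coherence at most $r/k$. Each has at most $qd+8k\cdot2\epsilon d\le kd$ nonzero entries in total, so the density is at most $1/m$.
\end{proof}

\section{Construction for Large $m$ in the Complex Case}
\label{sec:large}
We now fix $r<k$, put $t=r+1$, and let $m\to\infty$ through all integers. We allow two supports to share $t$ coordinates, provided that the phases on those coordinates are far enough apart. The number of available phase patterns is governed by two volumes. For independent uniform angles $\theta_1,\dots,\theta_t$, put
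\[
\sigma(a)=\Pr\Big[\sum_j\cos\theta_j\ge t-a\Big],\qquad
\sigma^*=\Pr\Big[\Big|\sum_je^{i\theta_j}\Big|\ge r\Big].
\]

\begin{lemma}\label{lem:vol}
With absolute implied constants,
\[
\sigma(a)=\Theta\Big(\frac1r\Big(\frac{ea}{\pi r}\Big)^{r/2}\Big)\quad\text{for }\tfrac12\le a\le\tfrac32,
\qquad
\sigma^*=O\Big(\Big(\frac e{\pi r}\Big)^{r/2}\Big).
\]
\end{lemma}
\begin{proof}
Take $\theta_j\in(-\pi,\pi)$ and substitute $\xi_j=2\sin(\theta_j/2)$. The event defining $\sigma(a)$ becomes the ball $\sum\xi_j^2\le2a$. On this ball $\prod(1-\xi_j^2/4)\ge1-a/2\ge1/4$, so the Jacobian $\prod(1-\xi_j^2/4)^{-1/2}$ lies between $1$ and $2$. Hence $\sigma(a)$ is within a factor $2$ of $(2\pi)^{-t}(2\pi a)^{t/2}/\Gamma(t/2+1)$. Stirling's formula gives the first estimate.

The distribution of $S=\sum e^{i\theta_j}$ is invariant under rotation. If $|S|\ge r$ and $|\arg S|\le1/r$, then $\operatorname{Re}S\ge r-1/(2r)$. Hence $\sigma^*\le\pi r\,\sigma(1+1/(2r))$, which gives the second estimate.
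\end{proof}

Fix a $k\times k$ unitary matrix with columns $k^{-1/2}\chi_1,\dots,k^{-1/2}\chi_k$, where $|\chi_a(x)|=1$ for all $a$ and $x$. Let $T\subset\{1,\dots,k\}$ have $t$ elements. We call vectors $z_1,\dots,z_M\in\C^T$ \emph{separated} if their entries are roots of unity and
\begin{equation}\label{eq:sep}
\Big|\sum_{x\in T}z_i(x)\overline{z_j(x)}\,\chi_a(x)\overline{\chi_b(x)}\Big|\le r
\qquad\text{for all }i\ne j\text{ and all }a,b .
\end{equation}
Taking $a=b$ shows that separated vectors are distinct.

\begin{lemma}\label{lem:nibble}
If every $t$-set $T$ carries $M$ separated vectors $z_{T,1},\dots,z_{T,M}$, then $N_\C(mk,k,r)\ge(M-o(1))m^r$.
\end{lemma}
\begin{proof}
Put $K=\binom kt$ and $D=\lceil\sqrt m\,\rceil$. Let $G$ be a finite group of roots of unity containing all entries of the vectors $z_{T,i}$.

\emph{Supports.} For $f\in\mathbb Z_m^k$, the \emph{trace} $\alpha_T(f)$ is the pair consisting of $T$ and the class of $f|_T$ modulo constant vectors. There are $m^r$ possible traces for each $T$. Sample $Dm^r$ vectors $f$ independently and uniformly. By Chernoff's inequality, with probability $1-o(1)$ every trace belongs to at most $(1+o(1))D$ samples.

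Two samples share their traces on given sets $T\ne T'$ only if their difference is constant on $T$ and on $T'$. This has probability $m^{1-|T\cup T'|}$ if the sets meet and $m^{-2r}$ otherwise, hence at most $m^{-r-1}$. The expected number of pairs of samples sharing two traces is therefore at most $K^2D^2m^{r-1}=o(Dm^r)$. Fix a typical outcome and delete one sample from each such pair. We obtain an indexed family $\mathcal F$ with the following properties.
\begin{enumerate}
\item $|\mathcal F|=(1-o(1))Dm^r$.
\item Every trace belongs to at most $(1+o(1))D$ members.
\item Two members share at most one trace.
\end{enumerate}

\emph{Phases.} Independently and uniformly, choose $\phi_f\in G^k$ for every $f\in\mathcal F$, and $g_\alpha\in G^T$ for every $T$ and every trace $\alpha$ on $T$. Let $Y_f$ be the $K$-tuple of entrywise quotients $\phi_f|_T/g_{\alpha_T(f)}$. This tuple is uniformly distributed, even after conditioning on any one $g_\alpha$. Indeed, the quotient involving that $g_\alpha$ is uniform because $\phi_f$ is, and the other quotients are independent and uniform given $\phi_f$. By property 3, the tuples $Y_f$ of the members having a given trace $\alpha$ depend on disjoint sets of variables apart from $g_\alpha$. They are therefore mutually independent. Members with no common trace use disjoint sets of variables, so the whole family $(Y_f)$ is pairwise independent.

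Call $f$ \emph{admissible} if for every $T$ there is an index $i(f,T)$ with
\[
\phi_f|_T=g_{\alpha_T(f)}\,z_{T,i(f,T)} .
\]
This has probability $p_0=(M/|G|^t)^K$, a positive constant. Form a $K$-uniform hypergraph on the pairs $(\alpha,i)$, with one edge $\{(\alpha_T(f),i(f,T))\}_T$ for each admissible $f$. Two edges share at most one vertex. By Chebyshev's inequality, with probability $1-o(1)$ there are $(1-o(1))p_0Dm^r$ edges. The degree of a vertex is binomial, with at most $(1+o(1))D$ trials and success probability $p_0/M$. By Chernoff's inequality, with probability $1-o(1)$ all degrees are at most $(1+o(1))p_0D/M$. Theorem~\ref{thm:ps} then provides a matching with at least $(M-o(1))m^r$ edges.

\emph{Bases.} Index the coordinates by $\{1,\dots,k\}\times\mathbb Z_m$. For each $f$ in the matching, the vectors
\[
\frac1{\sqrt k}\sum_{x=1}^k\phi_f(x)\chi_a(x)\,\mathbf e_{(x,\,f(x)+c)}\qquad(1\le a\le k,\ c\in\mathbb Z_m)
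\]
form an orthonormal basis of density $1/m$. Take two vectors coming from different members $f,f'$, and let $T=\{x:f(x)+c=f'(x)+c'\}$. Property 3 gives $|T|\le t$. If $|T|\le r$, the inner product has modulus at most $r/k$. If $|T|=t$, then $f$ and $f'$ have the same trace $\alpha$ on $T$, and $i(f,T)\ne i(f',T)$ because their edges are disjoint. The factor $g_\alpha$ cancels in the inner product, and \eqref{eq:sep} again gives the bound $r/k$.
\end{proof}

\begin{theorem}\label{thm:large}
Let $h=\min(k,2^r)$ if a real Hadamard matrix of order $k$ exists, and let $h=k$ otherwise. There is an absolute constant $c>0$ such that, for all $1\le r<k$,
\[
\liminf_{m\to\infty}\frac{N_\C(mk,k,r)}{m^r}\ \ge\ \max\Big\{1,\ \frac ch\Big(\frac{\pi r}e\Big)^{r/2}\Big\}.
\]
\end{theorem}
\begin{proof}
For the Fourier matrix there are only $k$ different products $\chi_a\overline{\chi_b}$. For a real Hadamard matrix these products have at most $2^r$ restrictions to $T$, up to sign. So we may assume that \eqref{eq:sep} consists of at most $h$ conditions for each pair $i,j$.

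Choose the vectors $z_i$ one at a time. For a given $z_j$, the points of the torus that fail to satisfy \eqref{eq:sep} strictly form a closed set of measure at most $h\sigma^*$. As long as fewer than $1/(h\sigma^*)$ vectors have been chosen, a nonempty open set remains, and it contains a vector of roots of unity. Hence we can take $M=\lceil1/(h\sigma^*)\rceil$. Lemmas~\ref{lem:vol} and~\ref{lem:nibble} finish the proof.
\end{proof}

\begin{remark}
If a real Hadamard matrix of order $k$ exists, the lower limit is also at least $r+1$ for every $r\ge2$. To see this, identify $T$ with $\{0,\dots,r\}$ and take $z_j(x)=e^{\pi ijx/t}$ for $0\le j\le r$. The terms in \eqref{eq:sep} are unimodular and their squares sum to zero. After any common rotation, their squared real parts therefore sum to $t/2$. By the Cauchy--Schwarz inequality the sum has modulus at most $t/\sqrt2$, which is at most $r$ for $r\ge3$. For $r=2$ it is a signed sum of the three cube roots of unity, so its modulus is $0$ or $2$.
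\end{remark}

\section{Upper Bounds on the Number of Bases}
\label{sec:upper}
For matrices with entries $0$ and $\pm k^{-1/2}$, the pigeonhole argument of Nelson and Nguyen \cite[Section 2.1]{nn}, applied to sets of $r+1$ rows, already leads to the constant $2$. Their argument for general entries loses a constant factor in the exponent. To avoid that loss, we show that unequal entries bring no advantage. We begin with the range where $d$ is polynomial in $k$.

\begin{theorem}\label{thm:upper}
Fix $A\ge2$. Let $k\to\infty$ with $k^2\le d\le k^A$ and $\log k\ll r\ll k/\log k$. Then
\[
N_\R(d,k,r)\le\big((2+o(1))m\big)^r,\qquad N_\C(d,k,r)\le\big(O(\sqrt{\log m})\,m\big)^r .
\]
\end{theorem}
\begin{proof}
Over $\R$ put $b=2$ and $\beta=1$. Over $\C$ put $b=\lceil\sqrt{\log m}\,\rceil$ and $\beta=\cos^2(\pi/b)$. Let
\[
R=\lceil(r+1)/\beta\rceil,\qquad\ell=\log(bm).
\]
Then $\ell=\Theta(\log k)=o(r)$ and $R=(1+o(1))r=o(k/\ell)$. Moreover $R\ell=r\ell+o(r)$ over $\R$, and $R\ell=r\ell+O(r)$ over $\C$. So it suffices to bound the number of columns by $e^{R\ell+o(r)}$. Factors polynomial in $k$ are absorbed by the error term. By the density condition, a proportion at least $1/k$ of the columns have at most $k$ nonzero entries, and we count only those.

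Say that a unit vector $z$ \emph{captures} a column $v$ if $|\langle v,z\rangle|^2\ge(r+1)/k$. By Lemma~\ref{lem:cap}, a fixed $z$ captures at most $k$ columns. For $1\le t\le k$, let $z_t$ be a random vector supported on a uniform $t$-set, whose nonzero entries are independent uniform $b$-th roots of unity divided by $\sqrt t$.

Fix a column $v$. Let $y_1\ge\dots\ge y_k\ge0$ be the $k$ largest moduli of the entries of $\sqrt k\,v$, so that $\sum y_j^2=k$. Let $\bar y_j$ be the mean of $y_1,\dots,y_j$. We claim that if $t\le j$ and $t\bar y_j^2\ge R$, then
\begin{equation}\label{eq:capture}
\Pr[z_t\text{ captures }v]\ \ge\ \frac1j\,b^{-t}\binom jt\Big/\binom dt .
\end{equation}
In any cyclic ordering of $y_1,\dots,y_j$, one of the $j$ arcs of length $t$ has sum at least $t\bar y_j$. Averaging over the orderings shows that a proportion at least $1/j$ of the $t$-subsets have such a sum. Suppose that $z_t$ is supported on the coordinates of one of these subsets, and that each of its phases is a $b$-th root of unity nearest to the phase of $v$. Then $|\langle v,z_t\rangle|^2\ge\beta t\bar y_j^2/k\ge(r+1)/k$. This proves \eqref{eq:capture}.

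\emph{Case 1: $y_1^2+\dots+y_u^2\ge4(r+1)$, where $u=\lceil R/2\rceil$.} The unit sphere of $\K^u$ has a $1$-net of at most $9^u$ points, and unit vectors at distance at most $1$ have inner product of modulus at least $1/2$. Placing such a net on every $u$-set of coordinates gives at most $9^u\binom du\le d^u\le m^{R+1}$ vectors, one of which captures $v$. So at most $km^{R+1}$ columns fall under this case. For all other columns,
\[
W:=y_1^2+\dots+y_R^2\le8(r+1)=o(k/\ell).
\]

\emph{Case 2: $y_j^2\ge1+\ell^{-1}\log(ek/j)$ for some $j$ with $R<j\le k$.} Take $t=\lceil R/y_j^2\rceil\le R$. Since $\log(ebd/j)=\ell+\log(ek/j)\le\ell y_j^2$, we have
\[
\log\Big(b^t\binom dt\Big/\binom jt\Big)\le t\log\frac{ebd}j\le R\ell+O(\ell).
\]
By \eqref{eq:capture}, $z_t$ captures $v$ with probability at least $e^{-R\ell-o(r)}$.

\emph{Case 3: neither of the above.} For $R<j\le k$ put $c_j=y_j^2-1$, with positive and negative parts $c_j^+$ and $c_j^-$. We have $c_j<\ell^{-1}\log(ek/j)$. The integrals of $\log(e/x)$ and $\log^2(e/x)$ over $(0,1)$ are $2$ and $5$, so
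\[
\sum c_j^+\le2k/\ell,\qquad\sum(c_j^+)^2\le5k/\ell^2 .
\]
Also $\sum c_j=R-W\ge-W$, and therefore $\sum c_j^-\le3k/\ell$. The indices with $c_j<-\ell^{-1/2}$ thus form a final segment $J<j\le k$, possibly empty, with $k-J\le3k/\sqrt\ell$. On the remaining indices,
\[
\sum_{R<j\le J}c_j\ge-W,\qquad\sum_{R<j\le J}c_j^2\le\frac{5k}{\ell^2}+\frac{3k}{\ell^{3/2}} .
\]
Now $y_j=1+c_j/2-(y_j-1)^2/2\ge1+c_j/2-c_j^2/2$. Summing over $R<j\le J$ gives $J\bar y_J\ge J-o(k/\ell)$, and so $\bar y_J\ge1-o(1/\ell)$. Take $t=\lceil R/\bar y_J^2\rceil\le R+1+o(R/\ell)$. Then $J-t=(1-o(1))k$, and
\[
\log\Big(b^t\binom dt\Big/\binom Jt\Big)\le t\log\frac{bd}{J-t}=t(\ell+o(1))\le R\ell+o(r).
\]
Again $z_t$ captures $v$ with probability at least $e^{-R\ell-o(r)}$.

All these estimates are uniform in $v$. Divide the columns of Cases 2 and 3 into at most $k$ groups according to the value of $t$. By Lemma~\ref{lem:cap} with $\gamma=1/k$, each group has at most $ke^{R\ell+o(r)}$ columns.
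\end{proof}

We turn to the setting of Section~\ref{sec:large}.

\begin{theorem}\label{thm:upperlarge}
There is an absolute constant $C$ such that, for all $1\le r<k$,
\[
\limsup_{m\to\infty}\frac{N_\C(mk,k,r)}{m^r}\ \le\ Cr^2\,\frac{k^{r+1}}{k(k-1)\cdots(k-r)}\Big(\frac{2\pi r}e\Big)^{r/2}.
\]
\end{theorem}
\begin{proof}
Put $t=r+1$. Since $(t-\frac12)^2/(tk)=r/k+1/(4tk)$, we can fix $0<\delta<k^{-1/2}$ such that
\[
\frac{t-\frac12}{\sqrt{tk}}-\delta\ \ge\ \Big(\frac rk+\frac1{5tk}\Big)^{1/2}.
\]
Call a vector \emph{flat} if it has exactly $k$ nonzero entries, all of modulus $k^{-1/2}$. Call a column with at most $k$ nonzero entries \emph{even} if its distance from some flat vector is less than $\delta$, and \emph{uneven} otherwise.

For a unit vector in $\C^k$, the $r$ largest squared moduli sum to at least $r/k$, with equality only for flat vectors. By compactness there is $\eta>0$, independent of $d$, such that this sum is at least $r/k+2\eta$ for every uneven column. Place a fixed, sufficiently fine net of the unit sphere of $\C^r$ on every $r$-set of coordinates. Each uneven column $v$ satisfies $|\langle v,z\rangle|^2\ge r/k+\eta$ for one of the resulting $O_k(d^r)$ vectors $z$. By Lemma~\ref{lem:cap} there are $O_k(d^r)$ uneven columns.

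Every column with fewer than $k$ nonzero entries is uneven. By the density condition, the columns with more than $k$ nonzero entries are at most $k$ times as numerous as those with fewer than $k$. So all but $O_k(d^r)$ columns are even.

Let $z$ be supported on a uniform $t$-set, with entries of modulus $t^{-1/2}$ and independent uniform phases. For a flat vector $v^*$, we have $\operatorname{Re}\langle v^*,z\rangle\ge(t-\frac12)/\sqrt{tk}$ with probability at least $\sigma(\frac12)\binom kt/\binom dt$. By the choice of $\delta$ and Lemma~\ref{lem:cap}, the number of even columns is at most
\[
\frac{5tk}{\sigma(\frac12)}\cdot\frac{d^{\,r+1}}{k(k-1)\cdots(k-r)} .
\]
Divide by $dm^r$, let $m\to\infty$, and apply Lemma~\ref{lem:vol}.
\end{proof}

Combining the constructions with these bounds gives the main result.

\begin{theorem}\label{thm:main}
\mbox{}
\begin{enumerate}
\item[(a)] Fix $A\ge3$. Let $k\to\infty$ with $k^3\le d\le k^A$ and $\log k\ll r\ll k/\log k$, and put $m=d/k$. Then
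\[
N_\R(d,k,r)=\big((2+o(1))m\big)^r,\qquad
\big((3-o(1))m\big)^r\le N_\C(d,k,r)\le\big(O(\sqrt{\log m})\,m\big)^r .
\]
\item[(b)] There are absolute constants $c_1,c_2>0$ and a function $m_0(k)$ such that, for $\log k\le r<k$ and every integer $m\ge m_0(k)$,
\[
(c_1\sqrt r\,m)^r\le N_\C(mk,k,r)\le(c_2\sqrt r\,m)^r .
\]
If a real Hadamard matrix of order $k$ exists, this holds for all $1\le r<k$. If $\log k\ll r\ll k$, one can take $c_1=\sqrt{\pi/e}-o(1)$ and $c_2=\sqrt{2\pi/e}+o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Under the hypotheses of (a), $4k(sm)^{1+17r/\log^2k}=e^{o(r)}$. So (a) follows from Theorems~\ref{thm:general} and~\ref{thm:upper}.

For (b), take $r$-th roots in Theorems~\ref{thm:large} and~\ref{thm:upperlarge}. In both cases of (b) we have $h\le e^r$, and $h=e^{o(r)}$ when $\log k\ll r$. The ratio $k^{r+1}/(k(k-1)\cdots(k-r))$ is at most $(r+1)^{r+1}/(r+1)!\le e^{r+1}$, and it is $e^{o(r)}$ when $r\ll k$.
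\end{proof}

\section{Numerical Comparison}
\label{sec:num}
The table gives exact numbers of bases for some sizes covered both by \cite{sjs} and by Theorem~\ref{thm:affine}, with $n=k$. In each row the two frames have dimension $mk$, coherence at most $r/k$, and exactly $k$ nonzero entries per column.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|ccc|cc|r}
$\K$&$k$&$m$&$r$&Bases in \cite{sjs}&Bases in Theorem~\ref{thm:affine}&Ratio\\\hline
$\R$&$16$&$2^7$&$6$&$2^{42}$&$2^{44}$&$4$\\
$\R$&$256$&$2^{15}$&$32$&$2^{480}$&$2^{504}$&$16\,777\,216$\\
$\C$&$9$&$3^3$&$3$&$3^9$&$3^{10}$&$3$\\
$\C$&$27$&$3^5$&$9$&$3^{45}$&$3^{51}$&$729$\\
$\C$&$81$&$3^7$&$16$&$3^{112}$&$3^{124}$&$531\,441$
\end{tabular}
\end{center}

\section{Conclusion}
Using phases as well as supports increases the number of sparse incoherent orthonormal bases by a factor exponential in $r$, at no cost in dimension, coherence or density. In the range of Theorem~\ref{thm:main}(a) the constructions are explicit, they exist in every dimension, and the real one has the optimal exponential rate. For large $m$ the complex gain is superexponential, and for $\log k\ll r\ll k$ its $r$-th root is determined up to a factor $\sqrt2+o(1)$.

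Some cases remain open. Our construction for arbitrary sizes needs $d\ge k^3$, whereas that of \cite{sjs} begins at $d=k^2$. The construction of Section~\ref{sec:large} is probabilistic, and we have not estimated $m_0(k)$. Finally, for $d$ polynomial in $k$, we do not know whether the complex constant $3$ can be increased.

\end{document}
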